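# A Distribution-Free Converse for Deep PAC-Bayesian Learning: Width Makes Optimized Mean-Field Certificates Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep PAC-Bayesian learning trains a probabilistic neural network by minimizing an upper bound on its error. Experiments find this certificate close to the test error, but the PAC-Bayes theorem compares the two in one direction only. We prove the other direction for binary classification, with a Gaussian prior centered at the random initialization and diagonal Gaussian posteriors whose means and variances are both optimized. For every data distribution, with high probability, the globally minimized certificate of a sufficiently wide network is $O(\rho\log(1/\rho)\log\log(1/\rho))$. Here $\rho$ is the true error of the trained probabilistic network plus $(\log n)/n$, and $n$ is the sample size.

Width $m\ge Cn$ suffices for sums of bounded, non-degenerate branches, including one-hidden-layer tanh networks on the sphere. For fully connected networks of fixed depth on the sphere, $m\ge Cn^2\log^4n$ suffices for smooth activations and $m\ge Cn^4\log^{12}n$ for ReLU. The linear width is necessary: when $m=o(n)$, a one-hidden-layer tanh network can have an optimal certificate tending to $0.49$ and a true error tending to zero. Both logarithmic factors are necessary in the class of branch networks.

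## 1 Introduction

Most generalization bounds for over-parameterized networks exceed the true error by orders of magnitude. Deep PAC-Bayesian learning is a notable exception. It makes the weights random and uses a PAC-Bayes bound as the training objective (Langford & Caruana, 2002; Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021). For example, Clerico et al. (2023) obtain a certificate of $0.177$ for a network with test error $0.069$ on binary MNIST.

The starting point of this work is the manuscript of Anonymous (n.d.), which asks why such bounds are tight after training. It freezes the variances, relates the expected output of a wide network to kernel ridge regression, and derives an analytic upper bound on the error. Tightness also requires a *lower* bound on the error in terms of the certificate. Two questions therefore remain:

**Q1:** *Is the optimized certificate close to the true error on every data distribution?*

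**Q2:** *If so, which property of the network makes it close?*

A positive answer is not obvious. The certificate charges for the whole divergence between posterior and prior, even when that divergence causes no overfitting. Moreover, several impossibility results associate over-parameterization with loose bounds (Nagarajan & Kolter, 2019; Bartlett & Long, 2021; Gastpar et al., 2024).

We show that in deep PAC-Bayesian learning, over-parameterization has the opposite effect. A wide network cannot afford to suppress the noise in its output. In the presence of that noise, a posterior with error $\rho$ can give back a fraction of order $1/\log(1/\rho)$ of its divergence while its error grows by only a constant factor. If its certificate were much larger than its error, this exchange would improve the certificate.

Our contributions are the following:

- We prove a converse to the PAC-Bayes bound for optimized diagonal Gaussian posteriors on wide networks. It holds for every distribution, without margin or kernel eigenvalue assumptions. Its constants do not depend on the input dimension.
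- For sums of bounded, non-degenerate branches, the converse holds at width linear in $n$, and its proof uses no linearization. For deep fully connected networks with smooth or ReLU activations, it holds at polynomial width.
- For one-hidden-layer tanh networks, we show that the converse fails at every sublinear width. The threshold for these networks is therefore of order exactly $n$.
- We show that the factor $\log(1/\rho)\log\log(1/\rho)$ is optimal for branch networks. We also obtain a guarantee for selecting hyperparameters from a finite grid by their certificates.

## 2 Related Work

**PAC-Bayesian learning.** Germain et al. (2009) minimized PAC-Bayes bounds over Gaussian distributions on linear classifiers. Dziugaite & Roy (2017) obtained non-vacuous certificates for neural networks with priors centered at the initialization. Clerico et al. (2022; 2023) optimized the certificate studied here directly, using the conditional or limiting Gaussian law of the output. We use both forms of Gaussianity. These works assess tightness experimentally.

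**Tightness of generalization bounds.** Lower bounds such as those of Grønlund et al. (2020) show that a margin bound is nearly attained on *some* distribution. Foong et al. (2021) compare PAC-Bayes bounds with test set bounds, and Picard-Weibel et al. (2025) identify what a prior must satisfy for the bound to be small. Livni & Moran (2020) show that PAC-Bayes bounds cannot certify the learning of thresholds. Our narrow counterexample exploits a related cost of precision.

Gastpar et al. (2024) rule out bounds that are tight for all algorithms and distributions, and prove a trade-off for algorithm-dependent bounds. Our result is compatible with theirs, since it concerns one learning rule and a multiplicative notion of tightness. We know of no earlier theorem that bounds the optimized certificate of a neural network by a nearly linear function of its own error on every distribution.

**Wide networks.** Coker et al. (2022) showed that, for odd activations, a mean-field posterior with bounded divergence retains the prior predictive variance as the width grows. They identify this as a source of underfitting, whereas here a similar effect yields tightness. Our random resetting of branches resembles the dropout stability argument of Kuditipudi et al. (2019). Our linearization of deep networks follows ideas of Liu et al. (2020) and, for ReLU, of Allen-Zhu et al. (2019). Comparison with a sample-independent posterior is standard in oracle inequalities (Zhang, 2006).

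## 3 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\odot$ for the entrywise product, and $\Phi$ for the standard normal distribution function. For $0<\rho\le1$, let
$$\Lambda(\rho)=3+\log(1/\rho),\qquad \Psi(\rho)=\rho\,\Lambda(\rho)\log\Lambda(\rho),$$
and set $\Psi(\rho)=\Psi(1)$ for $\rho>1$. The function $\Psi$ is nondecreasing and satisfies $\Psi(2\rho)\le2\Psi(\rho)$ and $\Psi(\rho)=O(\sqrt\rho)$.

### 3.1 Probabilistic neural networks

We study two architectures of width $m$. In both, the initialization is $\theta^0\sim\mathcal N(0,c_\mu^2I)$ and the prior is $P=\mathcal N(\theta^0,c_\sigma^2I)$, where $c_\mu\ge0$ and $c_\sigma>0$.

A **branch network** has the form
$$f(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\psi_r(x;w_r),\qquad |\psi_r|\le1. \tag{1}$$
The branches have separate parameter vectors $w_r$ and are arbitrary measurable functions. Each may be a deep network with bounded output. We assume they are *non-degenerate*: for some $q>0$ and all $r,x$,
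$$\mathbb E\,\psi_r(x;w)^2\ge q\quad\text{when } w\sim\mathcal N\big(0,(c_\mu^2+c_\sigma^2)I\big).$$
This holds for $\psi_r(x;w)=\tanh(w^\top x)$ on the unit sphere, with $q$ independent of the dimension.

A **fully connected network** of depth $L\ge2$ takes inputs with $\|x\|=1$ and computes
$$z^1=W^1x,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=\frac{W^{l+1}h^l}{\sqrt m}\quad(1\le l<L),\qquad f=z^L\in\mathbb R. \tag{2}$$
We call $\sigma$ *smooth* if it is $C^2$, is not identically zero, and has bounded first and second derivatives.

### 3.2 PAC-Bayes bound

Let $\mathcal S$ consist of $n\ge8$ independent examples from a distribution $\mathcal D$ with labels in $\{-1,1\}$. The data are independent of $\theta^0$. For a distribution $Q$ on weights, define
$$R_{\mathcal D}(Q)=\Pr_{(x,y)\sim\mathcal D,\ \theta\sim Q}\big[yf(x;\theta)\le0\big],$$
and let $R_{\mathcal S}(Q)$ be its empirical counterpart. Write $\mathrm{KL}(Q)=\mathrm{KL}(Q\|P)$, and let $\mathrm{kl}$ be the binary KL divergence. The *certificate* of $Q$ is
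$$U(Q)=\sup\left\{u\in[0,1]:\ \mathrm{kl}\big(R_{\mathcal S}(Q)\|u\big)\le\frac{\mathrm{KL}(Q)+\log(2\sqrt n/\delta)}{n}\right\}. \tag{3}$$

**Theorem 3.1** (Langford & Seeger, 2001; Maurer, 2004). *With probability at least $1-\delta$, every $Q$ satisfies $R_{\mathcal D}(Q)\le U(Q)$.*

### 3.3 Deep PAC-Bayesian learning

Let $\mathcal Q$ be the family of all Gaussian distributions with positive diagonal covariance. The learning rule minimizes $U$ over $\mathcal Q$, so every mean and every variance is trainable. We write
$$U^*=\inf_{Q\in\mathcal Q}U(Q),\qquad \mathrm{opt}(Q)=U(Q)-U^*$$
for the optimal certificate and the optimization error. Throughout, $\delta\in(0,1/2)$ is fixed.

## 4 Main Theoretical Results

Theorems 4.1 and 4.2 establish the converse. Theorems 4.3 and 4.4 show that the width and the logarithmic factors in Theorem 4.1 cannot be improved. All probabilities are over the initialization and the sample.

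### 4.1 Tightness analysis

**Theorem 4.1** (Converse at linear width). *There is $C=C(q,c_\mu,c_\sigma,\delta)$ with the following property. For every non-degenerate branch network (1) with $m\ge Cn$ and every $\mathcal D$, with probability at least $1-2\delta$, all $Q\in\mathcal Q$ satisfy*
$$R_{\mathcal D}(Q)\ \le\ U(Q)\ \le\ C\,\Psi\!\left(R_{\mathcal D}(Q)+\mathrm{opt}(Q)+\frac{\log n}{n}\right). \tag{4}$$

**Theorem 4.2** (Converse for deep fully connected networks). *Let $\sigma$ be smooth or ReLU. There is $C=C(L,\sigma,c_\mu,c_\sigma,\delta)$ such that the conclusion of Theorem 4.1 holds for the network (2), for every input dimension and every $\mathcal D$ with unit-norm inputs, provided that*
$$m\ge Cn^2\log^4n\quad\text{(smooth)},\qquad m\ge Cn^4\log^{12}n\quad\text{(ReLU)}.$$

For a minimizer with error at least $(\log n)/n$, the ratio of certificate to error is thus bounded in terms of that error and the fixed constants alone. It cannot be inflated by the sample size, the dimension, or the choice of distribution. For other posteriors, (4) attributes any further looseness to optimization error.

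### 4.2 Necessity of over-parameterization

**Theorem 4.3** (Failure at sublinear width). *Consider (1) with $\psi_r(x;w)=\tanh(w^\top x)$ on the unit circle, and fix $u\in(0,1/2)$. There is $C=C(u,c_\mu,c_\sigma,\delta)$ such that, whenever $n\ge Cm$, some distribution on two labeled points has the following property. Put $\tau=(m/n)\log(n/m)$. With probability at least $1-2\delta$, every $Q\in\mathcal Q$ with $\mathrm{opt}(Q)\le\tau$ satisfies*
$$|U(Q)-u|\le C\tau\qquad\text{and}\qquad R_{\mathcal D}(Q)\le C\tau.$$

Tightness is therefore not a consequence of bound minimization alone. A narrow network can learn almost perfectly while its best certificate is barely better than chance.

**Theorem 4.4** (Optimality of $\Psi$). *Let $c_\mu=0$ and $c_\sigma=1$. There are $c,C,g_0>0$, depending only on $\delta$, such that the following holds. For all $m\ge n$ and $g\in[(\log n)^2/n,\ g_0]$, there are a branch network with $q=1$ and a distribution for which, with probability at least $1-2\delta$, every minimizer $Q$ of $U$ satisfies*
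$$c\,g\log(1/g)\le U(Q)\le C\,g\log(1/g),\qquad U(Q)\ge c\,\Psi\!\left(R_{\mathcal D}(Q)+\frac{\log n}n\right).$$

### 4.3 Selecting hyperparameters

**Corollary 4.5.** *Fix $N$ configurations, each satisfying Theorem 4.1 or 4.2 with confidence parameter $\delta/N$. Let $Q_j$ minimize the certificate of configuration $j$, and let $\hat\jmath$ have the smallest certificate. With probability at least $1-2\delta$,*
$$R_{\mathcal D}(Q_{\hat\jmath})\le C\,\Psi\Big(\min_jR_{\mathcal D}(Q_j)+\frac{\log n}{n}\Big),$$
*where $C$ is the largest of the $N$ constants.*

*Proof.* By a union bound, (4) holds for all configurations. Apply it to both ends of $R_{\mathcal D}(Q_{\hat\jmath})\le U(Q_{\hat\jmath})\le U(Q_j)$. ∎

## 5 Proof Sketch

The central fact is that, in a wide network, the least divergence needed to reach error $\rho$ is never a flat function of $\rho$.

**Proposition 5.1** (Shrinking). *Consider either architecture. There is a constant $C_0$, depending on the same quantities as $C$ in the corresponding theorem, such that the following holds for every $B\ge1$. Suppose the width condition of that theorem holds with a sufficiently large constant, which may depend on $B$. Then, for every $\mathcal D$, with probability at least $1-\delta/2$ over $\theta^0$:*

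1. *$R_{\mathcal D}(P)\le1-1/C_0$.*
2. *If $\rho\in[1/n,1]$ and $Q\in\mathcal Q$ satisfy $R_{\mathcal D}(Q)\le\rho$ and $\mathrm{KL}(Q)\Lambda(\rho)\le Bn$, then some $Q'\in\mathcal Q$ satisfies*
$$R_{\mathcal D}(Q')\le C_0\rho,\qquad \mathrm{KL}(Q')\le\Big(1-\frac1{2\Lambda(\rho)}\Big)\mathrm{KL}(Q).$$

The proof of (4) has three steps.

**Step 1.** Show that output noise of constant size survives training. The error on an example is then a Gaussian tail, and only margins up to $\sqrt{2\Lambda}$ matter.

**Step 2.** Shrink the posterior. In a branch network, we reset a random fraction $1/\Lambda$ of the branches to the prior. In a fully connected network, we move all means and standard deviations a fraction $1/\Lambda$ toward the prior. The relevant margins change by $O(\Lambda^{-1/2})$, which multiplies the tails by a constant.

**Step 3.** Use optimality. Shrinking saves divergence of order $nU/\Lambda$. The additional error costs order $n\rho\log(U/\rho)$ in (3). The saving cannot exceed the cost, so $U/\rho=O(\Lambda\log\Lambda)$.

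Step 1 fails when $m\ll n$, because the posterior can then afford to silence every neuron. Separating two inputs at distance $2\gamma$ costs about $m\log(1/(\gamma\sqrt m))$, almost regardless of the target error. This gives Theorem 4.3. Complete proofs appear in the appendices.

## 6 Conclusion and Discussion

For the wide networks considered here, the optimized PAC-Bayes certificate determines the true error up to logarithmic factors, down to errors of order $(\log n)/n$. For one-hidden-layer tanh networks, width of order $n$ is both necessary and sufficient for this to hold on all distributions.

The results concern the probabilistic network. The sign of its expected output may have a much smaller error. They are informative for near-global minimizers, and we do not prove that gradient descent finds these. The constants are not optimized, and the required widths exceed those of the experiments cited above. We do not know whether linear width suffices for deep fully connected networks or for ReLU.

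## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. Analyzing deep PAC-Bayesian learning with neural tangent kernel: Convergence, analytic generalization bound, and efficient hyperparameter selection. Manuscript, n.d.

P. L. Bartlett and P. M. Long. Failures of model-dependent generalization bounds for least-norm interpolation. *JMLR*, 22, 2021.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

E. Clerico, G. Deligiannidis, and A. Doucet. Conditionally Gaussian PAC-Bayes. *AISTATS*, 2022.

E. Clerico, G. Deligiannidis, and A. Doucet. Wide stochastic networks: Gaussian limit and PAC-Bayesian training. *ALT*, 2023.

B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan, and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.

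G. K. Dziugaite and D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? *NeurIPS*, 2021.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.

P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. *ICML*, 2009.

A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

J. Langford and R. Caruana. (Not) bounding the true error. *Advances in Neural Information Processing Systems 14*, 2002.

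J. Langford and M. Seeger. Bounds for averaging classifiers. Technical report, Carnegie Mellon University, 2001.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.

M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári. Tighter risk certificates for neural networks. *JMLR*, 22, 2021.

A. Picard-Weibel, E. Clerico, R. Moscoviz, and B. Guedj. How good is PAC-Bayes at explaining generalisation? arXiv:2503.08231, 2025.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

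T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52, 2006.

## A Proof of Theorems 4.1 and 4.2

Constants $c,C>0$ may change between lines. They depend only on the quantities listed in the relevant theorem, and **never on $B$**. Only the required width depends on $B$.

We apply Markov's inequality over $\theta^0$ a fixed number of times. Each application turns a bound on an expectation into the same bound conditional on $\theta^0$, at the cost of a factor $C$. The total failure probability of these applications is at most $\delta/2$.

In Sections A.1 and A.2, write
$$\Lambda=\Lambda(\rho),\qquad \varepsilon=1/\Lambda,\qquad t=\sqrt{2\Lambda}.$$
Thus $\varepsilon t^2=2$ and $\Phi(-t)\le\rho$.

**Lemma A.1.** *For $\mu>0$ and $d\ge0$,*
$$\Phi\big(d-\min(\mu,t)\big)\le e^{2td}\big(\Phi(-\mu)+\rho\big).$$

*Proof.* The Gaussian hazard rate $\Phi'(s)/\Phi(-s)$ is at most $t+1\le2t$ for $s\le t$. Integrating it bounds the left side by $e^{2td}\Phi(-\min(\mu,t))$, and $\Phi(-\min(\mu,t))\le\Phi(-\mu)+\rho$. ∎

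### A.1 Proposition 5.1 for branch networks

**Initialization.** Let $a_r^0$ be the prior mean of $v_r$. Draw hidden weights $w'$ from $P$, and put
$$\psi_r'=\psi_r(x;w_r'),\qquad M'=m^{-1/2}\sum_ra_r^0\psi_r'.$$
We may assume that $\theta^0$ satisfies
$$\sum_r(a_r^0)^2\le Cm,\qquad \max_r(a_r^0)^2\le C\log(2m),\qquad \mathbb E_{x,w'}e^{cM'^2}\le C, \tag{5}$$
$$\Pr_x\Big[\frac1m\sum_r\mathbb E_{w'}\psi_r'^2<\frac q2\Big]\le\frac Cm. \tag{6}$$
The first two bounds in (5) follow from Gaussian moment bounds. For the third, given $x$ and the hidden weights, $M'$ is a centered Gaussian in $a^0$ with variance at most $c_\mu^2$. For (6), the summands are independent over the initialization, lie in $[0,1]$, and have mean at least $q$, so Chebyshev's inequality applies.

**Step 1: the noise survives.** Let $Q$ be as in the proposition. Write $K=\mathrm{KL}(Q)=\sum_rK_r$, where $K_r$ is the divergence of $(v_r,w_r)$. Let $v_r\sim\mathcal N(a_r,s_r^2)$ under $Q$. Draw $w$ from $Q$, independently of $w'$, and put $\psi_r=\psi_r(x;w_r)$. Given $x$ and $w$, the output is Gaussian with mean and variance
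$$M=m^{-1/2}\sum_ra_r\psi_r,\qquad S^2=\frac1m\sum_rs_r^2\psi_r^2.$$

Let $T=\{r:s_r\ge c_\sigma/2\}$. Every $r\notin T$ has $K_r\ge1/4$, so there are at most $4K$ such indices. Pinsker's inequality gives
$$\sum_r|\mathbb E\psi_r^2-\mathbb E\psi_r'^2|\le\sum_r\sqrt{K_r/2}\le\sqrt{mK/2}.$$
For $x$ outside the exceptional set in (6), the width condition therefore gives
$$\mathbb E_w\frac1m\sum_{r\in T}\psi_r^2\ge\frac q2-\frac{4K}m-\sqrt{\frac K{2m}}\ge\frac q3.$$
The summands are independent under $Q$. By Chebyshev's inequality,
$$\Pr_{x,w}[S<s_*]\le C/m,\qquad s_*=c_\sigma\sqrt q/4. \tag{7}$$

This argument also applies to $Q=P$. Together with (5), it shows that under $P$ we have $S\ge s_*$ and $|M|\le C$ with probability at least $1/2$. Hence $R_{\mathcal D}(P)\le1-\frac12\Phi(-C/s_*)$, which proves part 1.

**Step 2: resetting branches.** For $J\subseteq\{1,\dots,m\}$, let $Q_J\in\mathcal Q$ be obtained by resetting $(v_r,w_r)$ to its prior law for each $r\in J$. Include each index in $J$ independently with probability $\varepsilon$. We claim that, for every fixed $j$,
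$$\mathbb E_J\,R_{\mathcal D}(Q_{J\cup\{j\}})\le C\rho. \tag{8}$$

By (5) and (7), outside an event of probability $C\rho$ in $(x,y,w,w')$, we have $S\ge s_*$ and $|M'|\le Ct$. Fix such an outcome and put $\mu=yM/S$. The conditional error of $Q$ is $\Phi(-\mu)$. If $\mu\le0$, any conditional error is at most $2\Phi(-\mu)$, so assume $\mu>0$.

Set $d_r=m^{-1/2}(a_r^0\psi_r'-a_r\psi_r)$. Since $\sum_r(a_r-a_r^0)^2\le2c_\sigma^2K$, $K\Lambda\le Bn$, and $\Lambda\le3+\log n$, the width condition and (5) give
$$\sum_rd_r^2\le C,\qquad \max_r|d_r|\le C/t.$$
Define $X=\sum_r(\mathbf 1_{r\in J}-\varepsilon)d_r$ and $\lambda=2t/s_*$. Each $|\lambda d_r|$ is at most $C$. Using $e^z\le1+z+Cz^2$ on a bounded interval,
$$\mathbb E_Je^{\lambda|X|}\le2\exp\Big(C\varepsilon\lambda^2\sum_rd_r^2\Big)\le C. \tag{9}$$

Let $\widetilde M$ and $\widetilde S^2$ be the conditional mean and variance under $Q_{J\cup\{j\}}$, using $w_r'$ on the reset branches. Since $\sum_rd_r=M'-M$,
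$$y\widetilde M\ge(1-\varepsilon)yM-|X|-C/t.$$
By Chernoff's bound, $|J|+1\le3\varepsilon m$ except with probability $e^{-\varepsilon m/3}\le1/n$. Then $\widetilde S^2\le S^2+3c_\sigma^2\varepsilon$, so $\widetilde S\le\bar S:=(1+C\varepsilon)S$.

Whatever the sign of $y\widetilde M$, the new conditional error is at most $2\Phi(-y\widetilde M/\bar S)$. Moreover,
$$\frac{y\widetilde M}{\bar S}\ge\frac{1-\varepsilon}{1+C\varepsilon}\min(\mu,t)-\frac{|X|}{s_*}-\frac Ct\ge\min(\mu,t)-\frac{|X|}{s_*}-\frac {C}t.$$
Lemma A.1 and (9) bound the new conditional error, averaged over $J$, by $C(\Phi(-\mu)+\rho)$. Integrating and using $R_{\mathcal D}(Q)\le\rho$ proves (8).

It remains to choose one set $J$. If $K=0$, take $Q'=Q$. Otherwise let $K_J=\sum_{r\in J}K_r$. By (8),
$$\mathbb E\big[K_JR_{\mathcal D}(Q_J)\big]=\varepsilon\sum_jK_j\,\mathbb E R_{\mathcal D}(Q_{J\cup\{j\}})\le C\rho\,\varepsilon K.$$
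Since $\mathbb EK_J=\varepsilon K$, we also have $\mathbb E[K_J\mathbf 1\{K_J\ge\varepsilon K/2\}]\ge\varepsilon K/2$. Some $J$ therefore satisfies both $K_J\ge\varepsilon K/2$ and $R_{\mathcal D}(Q_J)\le2C\rho$. As $\mathrm{KL}(Q_J)=K-K_J$, part 2 follows. ∎

### A.2 Proposition 5.1 for fully connected networks

We use two inequalities for a function $F$ of a standard Gaussian vector, assuming the moments involved are finite. Norms of gradients and Hessians are Euclidean and spectral, respectively.

- For $F\in C^1$ and $p\ge2$, we have $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$, with $C$ absolute (Pisier, 1986).
- For $F\in C^2$ with finite fourth moment, the total variation distance from $F$ to the Gaussian with the same mean and variance is at most $2\sqrt5\,\|\nabla F\|_{L^4}\|\nabla^2F\|_{L^4}/\operatorname{Var}F$ (Chatterjee, 2009, Theorem 2.2).

**Smoothing.** For smooth $\sigma$, put $\eta=1$ and $\bar\sigma=\sigma$. For ReLU, put $\eta=(n/m)^{1/3}$ and let $\bar\sigma$ be its convolution with a fixed smooth symmetric density rescaled to $[-\eta,\eta]$. Let $p=\lceil\log m\rceil$. In both cases, a large constant in the width condition makes
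$$\frac{Bnp^2}{\eta\sqrt m} \tag{10}$$
smaller than any prescribed constant.

In this subsection, $\bar f,z^l,h^l$ refer to the network with activation $\bar\sigma$. Let $\chi(z)=\mathbf 1\{|z|\le2\eta\}$ for ReLU and $\chi=0$ otherwise. Put $N=\sum_{l<L}\sum_i\chi(z_i^l)$. For all real $z,d$,
$$\begin{aligned}|\sigma(z+d)-\bar\sigma(z)|&\le C|d|+\eta\chi(z),\\ |\sigma(z+d)-\bar\sigma(z)-\bar\sigma'(z)d|&\le Cd^2/\eta+\eta\chi(z).\end{aligned} \tag{11}$$
Indeed, $|\bar\sigma'|\le C$ and $|\bar\sigma''|\le C/\eta$. For ReLU, $\sigma-\bar\sigma$ is bounded by $\eta$ and vanishes outside $[-\eta,\eta]$. If $|z|>2\eta$ and $|z+d|\le\eta$, then $\eta\le\min(|d|,d^2/\eta)$.

**A deterministic expansion.** Let $b^l=\partial\bar f/\partial h^l$ and $g^l=\partial\bar f/\partial z^l$. Define
$$A=1+\frac{\|z^1\|+\sum_{l\ge2}\|W^l\|}{\sqrt m},\qquad H=CA^{C}\Big(\max_l\|b^l\|_\infty+\frac{1+\|h^{L-1}\|_\infty}{\sqrt m}\Big).$$
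The forward and backward recursions bound $\|h^l\|/\sqrt m$, $\|g^l\|$ and $\|\nabla\bar f\|$ by $CA^C$. They also give $\|\nabla\bar f\|_\infty\le H$.

Take a parameter perturbation $\Delta$ of Euclidean norm $\|\Delta\|\le\sqrt m$. Let $D^l$ and $E^l$ be the differences in preactivations and activations between the original network at $\theta+\Delta$ and the smoothed network at $\theta$. Then
$$D^1=\Delta^1x,\qquad D^{l+1}=\frac{W^{l+1}E^l+\Delta^{l+1}h^l+\Delta^{l+1}E^l}{\sqrt m}.$$
By (11) and induction, $\|D^l\|,\|E^l\|\le CA^C(\|\Delta\|+\eta\sqrt N)$. Taking inner products with $g^{l+1}$ and summing over layers gives
$$f(\theta+\Delta)-\bar f(\theta)-\nabla\bar f(\theta)\cdot\Delta=\sum_{l<L}\left[b^l\cdot\big(E^l-\bar\sigma'(z^l)\odot D^l\big)+\frac{g^{l+1}\cdot\Delta^{l+1}E^l}{\sqrt m}\right].$$
The second inequality in (11) now yields
$$|f(\theta+\Delta)-\bar f(\theta)-\nabla\bar f(\theta)\cdot\Delta|\le\frac H\eta\big(\|\Delta\|^2+\eta^2N\big). \tag{12}$$
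The same argument with $\bar\sigma$ in both networks has no $N$ term. Letting $\Delta\to0$ there gives $\|\nabla^2\bar f\|\le2H/\eta$.

**Initialization.** Evaluate these quantities at $\theta=\theta^0+c_\sigma\xi$, with $\xi$ standard Gaussian. Jointly over $\theta^0$ and $\xi$, the weights are independent centered Gaussians. The standard spectral norm bound gives $\|A\|_{L^{Cp}}\le C$.

Given the hidden layers, each entry of $\sqrt m\,b^l$ is a centered Gaussian in $W^L$. Given the earlier layers, each entry of $z^{L-1}$ is a centered Gaussian. In both cases the standard deviation is at most $CA^C$. Gaussian maximal inequalities and Hölder's inequality give
$$\|H\|_{L^{2p}}\le C\sqrt{p/m},\qquad \|\nabla\bar f\|_{L^4}\le C. \tag{13}$$
Furthermore, except with probability $C/m$,
$$c\le\|h^l\|^2/m\le C\quad(l<L),\qquad \eta^2N\le Cn. \tag{14}$$
The first part follows layer by layer from Chebyshev's inequality, since the entries of $z^l$ are conditionally independent centered Gaussians with a common variance in $[c,C]$. For ReLU, each then lies in $[-2\eta,2\eta]$ with probability at most $C\eta$. Chernoff's bound gives $N\le C\eta m$, which is the second part.

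Put $F(\xi)=\bar f(x;\theta^0+c_\sigma\xi)$, with mean $M_0(x)$ and variance $S(x)^2$ over $\xi$. Given the hidden initialization, $M_0(x)$ is a centered Gaussian with variance $c_\mu^2\|\mathbb E_\xi h^{L-1}\|^2/m$. This variance has $L^p$ norm at most $C$, so it exceeds a constant with probability at most $1/m$.

By Markov's inequality, we may now fix $\theta^0$ so that (13) and (14) hold over $(x,\xi)$, and
$$\Pr_x[|M_0(x)|>s]\le Ce^{-cs^2}+C/m\qquad\text{for all }s\ge0. \tag{15}$$
For (15), apply it to the mass of inputs where the variance is large, and to the expectation of $e^{cM_0^2}$ over the remaining inputs.

**Step 1: the noise survives.** The last layer alone gives $S(x)^2\ge c_\sigma^2\mathbb E_\xi\|h^{L-1}\|^2/m$. By (14), there is a constant $s_*>0$ such that $S(x)\ge s_*$ outside a set of mass $C/m$.

On the remaining inputs, Chatterjee's inequality and (13) allow us to replace the law of $F$ by $\mathcal N(M_0,S^2)$. The total variation error, integrated over $x$, is at most $C\sqrt{p/m}/\eta$. By (10), this is at most $1/n$ and smaller than any prescribed constant. For $Q=P$, (12)–(14) with $\Delta=0$ also give $|f-F|\le1$ except with probability $C/m$. These facts and (15) show that $P$ classifies correctly with probability at least $c$, proving part 1.

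**Step 2: moving toward the prior.** Write a draw from $Q$ as $\theta^0+c_\sigma(\xi+\zeta)$, where $\zeta=\mathbf u+\mathbf e\odot\xi$ and all $e_j>-1$. Then
$$\mathrm{KL}(Q)=\tfrac12\|\mathbf u\|^2+\tfrac12\|\mathbf e\|^2+\sum_j\big(e_j-\log(1+e_j)\big). \tag{16}$$
In particular, $\|\mathbf u\|^2+\|\mathbf e\|^2\le2Bn$. Hence $\|\zeta\|_{L^{4p}}\le C\sqrt{pBn}$ and $\Pr[c_\sigma\|\zeta\|>\sqrt m]\le1/n$.

Let $Y=\nabla F\cdot\zeta$ and $G(x)=\mathbb E_\xi Y$. The function $G$ is linear in $(\mathbf u,\mathbf e)$. We have
$$\nabla Y=(\nabla^2F)\zeta+\mathbf e\odot\nabla F,\qquad \|\nabla Y\|\le\frac{CH}\eta\big(\|\zeta\|+\|\mathbf e\|\big).$$
By Pisier's inequality and (13), both $Y-G$ and $(H/\eta)(\|\zeta\|^2+n)$ have $L^p$ norm at most $CBnp^{3/2}/(\eta\sqrt m)$ over $(x,\xi)$. Apply Markov's inequality with exponent $p$, followed by (10), (12), (14) and $t\le C\sqrt p$. Except with probability $C/n$,
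$$\big|f\big(x;\theta^0+c_\sigma(\xi+\zeta)\big)-F(\xi)-G(x)\big|\le1/t. \tag{17}$$

Let $Q'$ have parameters $(1-\varepsilon)(\mathbf u,\mathbf e)$. Expression (16) is convex and vanishes at the origin, so $\mathrm{KL}(Q')\le(1-\varepsilon)\mathrm{KL}(Q)$. Estimate (17) holds for $Q'$ with $(1-\varepsilon)G$ in place of $G$.

Let $\mathcal G=\{x:S(x)\ge s_*,\ |M_0(x)|\le Ct\}$. Its complement has mass at most $C\rho$. On $\mathcal G$, put $\mu=[y(M_0+G)+1/t]/S$. The Gaussian approximation and (17) give
$$\mathbb E[\mathbf 1_{\mathcal G}\Phi(-\mu)]\le R_{\mathcal D}(Q)+C/n\le C\rho.$$
Since $\varepsilon|M_0|\le C/t$ on $\mathcal G$, they also give
$$R_{\mathcal D}(Q')\le\mathbb E\big[\mathbf 1_{\mathcal G}\Phi\big(C/t-(1-\varepsilon)\mu\big)\big]+C\rho.$$
When $\mu\le0$, the last integrand is at most $2\Phi(-\mu)$. When $\mu>0$, we have $(1-\varepsilon)\mu\ge\min(\mu,t)-2/t$, and Lemma A.1 bounds it by $C(\Phi(-\mu)+\rho)$. Thus $R_{\mathcal D}(Q')\le C\rho$. ∎

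### A.3 Step 3: from shrinking to tightness

Put $k(u)=-\log(1-u)$. For $0\le r\le u<1$ with $u>0$,
$$(1-r)k(u)-r\log\frac{eu}r\ \le\ \mathrm{kl}(r\|u)\ \le\ \Big(1-\frac ru\Big)k(u)\ \le\ k(u)-r. \tag{18}$$
The first inequality uses $(1-r)\log(1-r)\ge-r$, the second uses convexity in $r$, and the third uses $k(u)\ge u$. Note also that equality holds in (3) at $u=U(Q)$ whenever $U(Q)<1$.

The left side of (4) is Theorem 3.1. For the right side, we may assume that $n$ exceeds a constant, since otherwise it holds by enlarging $C$. Fix an initialization satisfying Proposition 5.1, with $B$ to be chosen below.

**Two events for the sample.** By part 1 of the proposition and the inequalities of Hoeffding and Pinsker, with probability at least $1-\delta/4$,
$$U^*\le U(P)\le1-2c_0,\qquad c_0=1/(4C_0).$$

For each dyadic $\rho\in[(\log n)/n,1]$, consider the posteriors in $\mathcal Q$ with true error at most $C_0\rho$. If there are any, choose one, $Q_\rho$, whose divergence is within $1$ of the infimum among them. These choices do not depend on $\mathcal S$.

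For a fixed posterior, $\mathbb Ee^{nR_{\mathcal S}}\le e^{2nR_{\mathcal D}}$. Markov's inequality and a union bound therefore show that, with probability at least $1-\delta/4$,
$$R_{\mathcal S}(Q_\rho)\le C_1\rho\qquad\text{for all these }\rho,$$
where $C_1\ge1$. We work on both events.

**Lemma A.2.** *Let $Q\in\mathcal Q$ have $U=U(Q)\le1-c_0$. Suppose a dyadic $\rho\le1$ satisfies*
$$\rho\ge R_{\mathcal D}(Q)+\mathrm{opt}(Q)+\frac{\log n}n,\qquad U\Lambda(\rho)\le c_0B.$$
*Then $U\le C_2\Psi(\rho)$, where $C_2$ does not depend on $B$.*

*Proof.* Write $\Lambda=\Lambda(\rho)$ and $r=C_1\rho$. We may assume $U>r+\rho$. By (18),
$$\mathrm{KL}(Q)\le nk(U)\le nU/c_0.$$
Proposition 5.1 thus applies to $Q$. It shows that $Q_\rho$ exists and that
$$\mathrm{KL}(Q_\rho)\le\Big(1-\frac1{2\Lambda}\Big)nk(U)+1.$$
Now $U(Q_\rho)\ge U^*\ge U-\rho>r\ge R_{\mathcal S}(Q_\rho)$. Monotonicity of $\mathrm{kl}$ and (3) give
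$$\mathrm{kl}(r\|U-\rho)\le\Big(1-\frac1{2\Lambda}\Big)k(U)+C\rho.$$
On the other hand, (18) and $U\le1-c_0$ give
$$\mathrm{kl}(r\|U-\rho)\ge k(U)-C\rho-C_1\rho\log(U/\rho).$$
Since $k(U)\ge U$, the ratio $z=U/\rho>1$ satisfies $z\le C\Lambda(1+\log z)$. Using $1+\log z\le2\sqrt z$ first gives $z\le C\Lambda^2$. Substituting back gives $z\le C_2\Lambda\log\Lambda$. ∎

**Completion of the proof.** Since $\Psi(s)=O(\sqrt s)$, we can choose $\kappa\in(0,1)$ such that $C_2\Psi(2\kappa U^2)<U$ for all $U\in(0,1]$. Set $B=(4+\log(1/\kappa))/c_0$.

Given $Q$, let $U=U(Q)$ and $\rho_0=R_{\mathcal D}(Q)+\mathrm{opt}(Q)+(\log n)/n$. If $\rho_0\ge c_0$, then (4) holds by enlarging $C$. Otherwise $U\le1-c_0$. Let $\rho$ be the smallest dyadic number at least $\max(\rho_0,\kappa U^2)$. Then $U\Lambda(\rho)\le c_0B$, so Lemma A.2 gives
$$U\le C_2\Psi\big(2\max(\rho_0,\kappa U^2)\big).$$
By the choice of $\kappa$, the maximum must be $\rho_0$. Hence $U\le2C_2\Psi(\rho_0)$. The failure probabilities, including that of Theorem 3.1, sum to $2\delta$. ∎

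## B Proof of Theorem 4.3

Constants may now depend on $u$, and $n/m$ is sufficiently large. Put
$$\gamma=m^{-1/2}(1-u)^{n/m},\qquad\text{so that}\qquad m\log\frac1{\gamma\sqrt m}=nk(u).$$
In particular, $\gamma\sqrt m\le1/2$. Let $\mathcal D$ be uniform on the inputs $x_\pm=(\sqrt{1-\gamma^2},\pm\gamma)$ with labels $\pm1$.

With probability at least $1-2\delta$, Theorem 3.1 holds, $\|\theta^0\|^2\le Cm$, and each input makes up at least a quarter of the sample. On this event, $R_{\mathcal D}/2\le R_{\mathcal S}\le2R_{\mathcal D}$ for every posterior.

**An accurate posterior.** Put $\omega^2=m/n$, and define $Q_0$ by
$$v_r,\ w_{r2}\sim\mathcal N(1,\omega^2),\qquad w_{r1}\sim\mathcal N(0,\omega^2\gamma^2m).$$
The Gaussian divergence formula gives $\mathrm{KL}(Q_0)\le nk(u)+Cn\tau$.

The preactivation $z=w_r^\top x_+$ has mean $\gamma$ and variance at most $2\omega^2\gamma^2m\le1$. For a centered Gaussian $Z$ with that variance,
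$$\mathbb E\tanh z=\int_0^\gamma\mathbb E\tanh'(s+Z)\,ds\in[c\gamma,\gamma].$$
Consequently, $\mathbb Ef(x_+)\ge c\gamma\sqrt m$. Since $\tanh$ is $1$-Lipschitz, $\operatorname{Var}f(x_+)\le5\omega^2\gamma^2m$. Chebyshev's inequality and the symmetric argument for $x_-$ give $R_{\mathcal D}(Q_0)\le Cm/n$.

Since $\tau\ge(\log n)/n$, the first inequality in (18) yields
$$U^*\le U(Q_0)\le u+C\tau. \tag{19}$$

**Every useful posterior costs nearly as much.** Let $\mathrm{opt}(Q)\le\tau$, and put $\beta=(1/2-u)/6$. By (19), $R_{\mathcal D}(Q)\le U(Q)\le u+3\beta$. A draw from $Q$ therefore classifies both points correctly with probability at least $1-2R_{\mathcal D}(Q)\ge6\beta$.

Let $s_j$ be the posterior standard deviations, and define
$$\tilde s_j=\min(s_j,1),\qquad \nu_r=\tilde s_{v_r}\tilde s_{w_{r1}},\qquad \nu^2=\frac1m\sum_r\nu_r^2,\qquad T=\mathbb E_Q\|\theta\|^2.$$
The Gaussian density bound gives $\Pr[|w_r^\top x_+|<\beta\tilde s_{w_{r1}}]\le2\beta$. By Markov's inequality, except with probability $4\beta$, such indices carry at most half of $\sum_r\nu_r^2$. Since $|\tanh z|\ge\frac12\min(|z|,1)$, the standard deviation of $f(x_+)$ given $w$ is then at least $\beta\nu/3$.

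If both points are classified correctly, then
$$0<f(x_+)<f(x_+)-f(x_-)\le\frac{2\gamma}{\sqrt m}\sum_r|v_rw_{r2}|\le\frac{\gamma\|\theta\|^2}{\sqrt m}.$$
We have $\|\theta\|^2\le T/\beta$ except with probability $\beta$. Applying the Gaussian density bound to $f(x_+)$ given $w$ shows that
$$6\beta\le5\beta+\frac{3\gamma T}{\beta^2\nu\sqrt m},\qquad\text{and hence}\qquad \nu\le\frac{C\gamma T}{\sqrt m}.$$

In the Gaussian divergence formula, use $(a-b)^2\ge a^2/2-b^2$ for the means and $\log\max(s,1)\le s^2/(8c_\sigma^2)+C$ for the standard deviations. Together with the arithmetic–geometric mean inequality, this gives
$$\begin{aligned}\mathrm{KL}(Q)&\ge\frac T{8c_\sigma^2}-Cm+\sum_j\log\frac1{\tilde s_j}\ \ge\ \frac T{8c_\sigma^2}-Cm+m\log\frac1\nu\\&\ge nk(u)+\frac T{8c_\sigma^2}-m\log\frac Tm-Cm\ \ge\ nk(u)-Cm.\end{aligned}$$

Finally, (18) and (19) give
$$k(u)-\frac{Cm}n\le\frac{\mathrm{KL}(Q)}n\le k(U(Q))-R_{\mathcal S}(Q)\le k(u)+C\tau-R_{\mathcal S}(Q).$$
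Thus $R_{\mathcal D}(Q)\le2R_{\mathcal S}(Q)\le C\tau$. Since $k'\ge1$, we also obtain $|U(Q)-u|\le C\tau$. ∎

## C Proof of Theorem 4.4

Let $j=\lfloor m/(gn)\rfloor$ and $\Gamma=m/j\in[gn,2gn]$. Let $\mathcal D$ be uniform on two inputs $x_\pm$ with labels $\pm1$. Use branches without hidden parameters:
$$\psi_r(x_+)=1,\qquad \psi_r(x_-)=\begin{cases}-1,&r\le j,\\ \phantom{-}1,&r>j.\end{cases}$$

**The cost of a given error.** For $0<\rho<1/4$, put $t_\rho=\Phi^{-1}(1-\rho)$. Suppose $Q$ has mean vector $a$, average variance $S^2$, and error $\rho$. Its outputs are $\mathcal N(M_\pm,S^2)$, and both margins $\pm M_\pm/S$ are positive. Convexity of $\Phi(-s)$ on $s\ge0$ and the Cauchy–Schwarz inequality give
$$2St_\rho\le M_+-M_-\le2\|a\|/\sqrt\Gamma.$$
By Jensen's inequality and minimization over $S$,
$$\mathrm{KL}(Q)\ge\frac{\Gamma S^2t_\rho^2}2+\frac m2(S^2-1-\log S^2)\ge\frac m2\log\Big(1+\frac{\Gamma t_\rho^2}m\Big)=:K(\rho).$$
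Equality is attained by giving all weights variance $S^2=m/(m+\Gamma t_\rho^2)$, with means $St_\rho\sqrt m/j$ for $r\le j$ and zero otherwise. This posterior has error $\rho$ at each input, so its empirical error is also $\rho$.

Since $e^{s^2/2}\Phi(-s)$ is decreasing, $t_{\rho/4}^2-t_\rho^2\le2\log4$. Therefore
$$K(\rho/4)\le K(\rho)+\Gamma\log4. \tag{20}$$

**The size of the certificate.** Take $g_0$ small, which also forces $n$ to be large. With probability at least $1-2\delta$, Theorem 3.1 holds and each input makes up at least a quarter of the sample. Let $Q$ be a minimizer, and write
$$U=U(Q),\qquad R=R_{\mathcal D}(Q),\qquad r=R_{\mathcal S}(Q)\ge R/2,\qquad \ell=\log(1/g).$$

The inequality $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$ implies $b\le2a+2\,\mathrm{kl}(a\|b)$. Apply this to the posterior attaining $K(g)\le\Gamma\ell$. We obtain $R\le U\le Cg\ell$.

For small $g_0$, this gives $t_R^2\ge\ell$. As $\Gamma\ell/m\le1$, it follows that $K(R)/n\ge g\ell/4$. By (18),
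$$g\ell/4\le\mathrm{kl}(r\|U)\le2(U-r).$$
Hence $cg\ell\le U\le Cg\ell$ and $\log(U/r)\ge c$.

**The size of the error.** The posterior attaining $K(R/4)$ has empirical error $R/4\le r/2$ and certificate at least $U$. By convexity of $\mathrm{kl}$ in its first argument and (20),
$$\frac r2\log\frac Ur\le\mathrm{kl}(R/4\,\|\,U)-\mathrm{kl}(r\|U)\le\frac{\Gamma\log4}n\le Cg.$$
This first gives $r\le Cg$, so $U/r\ge c\ell$. Substituting again gives $R\le2r\le Cg/\log\ell$. The assumption $g\ge(\log n)^2/n$ also gives $(\log n)/n\le g/\log\ell$. Therefore
$$\Psi\Big(R+\frac{\log n}n\Big)\le\Psi\Big(\frac{Cg}{\log\ell}\Big)\le Cg\ell\le CU.\qquad∎$$
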